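\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib,hyperref}

\DeclareMathOperator{\Price}{Price}
\DeclareMathOperator{\DefectedPrice}{DefectedPrice}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{Breaking Algorithmic Collusion by Doubling Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pricing algorithms can hold a market at the monopoly price by threatening one another. Collina, Arunachaleswaran and Jagadeesan showed that this is fragile: if one of $N$ sellers, earning at most the median profit, leaves an equilibrium for a no-regret strategy, then the price falls to $O(\log N/N)$, up to regret and discretization errors. We give a simpler proof of their theorem, with all of its error terms. The proof compares the defector with about $\log_2 N$ prices, each twice the previous one, and its only calculation is $1+(1+2+\dots+2^{k-1})=2^k$. We also give a shorter proof of the matching lower bound, with smaller error terms.
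\end{abstract}

\section{Introduction}

Sellers who hand their pricing over to learning algorithms may end up colluding without ever agreeing to do so. The algorithms can learn to keep prices high and to punish whoever undercuts them \citep{calvano}. One would like to know how much of this survives when some seller does not take part.

\citet{caj}, henceforth CAJ, answer this question for repeated Bertrand competition. In their model, $N$ sellers play an $O(1/T)$-approximate equilibrium for $T$ rounds on a price grid of mesh $1/K$. One seller, whose profit is at most the median, then \emph{defects} to a strategy with regret $r(T)$. Their main theorem (Theorem~3.3 of CAJ) bounds the resulting average market price by
\begin{equation}\label{eq:caj}
O\left(\frac{\ln N+1}{N}+\frac{r(T)+1}{T}\ln N+\frac1K+\frac1T\right).
\end{equation}

It is easy to see that such a defector earns at most about $2/N$. The work lies in passing from one seller's low profit to a low price for the whole market. CAJ do this through the time-averaged distribution of the lowest rival price. They show that it is approximately dominated by an equal-revenue distribution, write its mean as a sum of tail probabilities, split that sum at a rounded threshold, and estimate a harmonic series.

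Our main contribution is a proof of \eqref{eq:caj} that does not analyze any price distribution (Theorem~\ref{thm:main}). Let $a$ be $1/N$ rounded up to the grid. In every round, the payoffs that the prices $a,2a,4a,\dots$ would have earned add up to at least the market price minus $a$. At most $\lceil\log_2N\rceil$ of these prices are below $1$, and the defector does about as well as each of them. The theorem follows.

The bound is tight, and we also simplify the proof of this fact (Theorem~\ref{thm:lower}). Where CAJ count the rounds in which the defector misses an exact best response, we use one linear inequality to bound the defector's average price. Finally, we recover the exact leading constants and the bound for several defectors (Section~\ref{sec:constants}), and we weaken the hypotheses of the main theorem (Section~\ref{sec:ext}). The proof of Theorem~\ref{thm:main} uses none of this later material.

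\subsection{Related work}

We draw on work about learning in pricing games and on two standard tools from auction theory.

\paragraph{No-regret play in pricing games.}
The closest work is CAJ, who introduced the model and the results that we reprove. We keep their argument that the defector earns at most about $2/N$. We also keep the design of their lower-bound equilibrium, in which a single rival punishes with a perturbed equal-revenue distribution.

CAJ build on \citet{acrz}, who show that a no-regret seller in a duopoly shares in any substantial profit of its rival, and on \citet{fln}, who bound the revenue of coarse correlated equilibria of first-price auctions. The argument of \citet{fln} is the shortest earlier one that we know. It treats continuous bids and zero regret, and it bounds the distribution function of the price and then integrates. Later work also goes through the distribution. \citet{maiti} sum tail bounds to handle general demand curves, and \citet{zhang} integrates a quantile bound for common-value auctions.

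\paragraph{Geometric prices and smoothness.}
Using powers of two to show that a single price earns a logarithmic share of the total value is a classical idea \citep{ghw,bbm}. Proving a deviation inequality for each pure action profile and then averaging it over no-regret play is the smoothness method \citep{roughgarden,st}. Neither idea is ours. Our observation is that together they give CAJ's theorem directly, and that they suit the discrete model because doubling a price preserves the grid. The weight $1/x$ in Section~\ref{sec:constants} is the pricing form of the randomized bid used by \citet{syrgkanis} and \citet{st}.

\section{Model}\label{sec:model}

We work in the model of CAJ, which we now recall.

\subsection{The pricing game}

Fix integers $N\ge2$, $K\ge2$ and $T\ge1$. In each of $T$ rounds, each of $N$ players posts a price on the grid $\{0,1/K,\dots,1\}$. Given the price vector $p$, the players who posted $\min_jp_j$ divide that amount equally, and the others get nothing. We write $u_i(p)$ for the payoff of player $i$, so that
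\[
u_i(p)\ge0\qquad\text{and}\qquad\sum_iu_i(p)=\min_jp_j.
\]
Rounding up and down to the grid are denoted by $\lceil\cdot\rceil_K$ and $\lfloor\cdot\rfloor_K$.

\subsection{Strategies, equilibria and regret}

\paragraph{Strategies.}
A strategy chooses a price distribution in each round, as a function of the distributions that all players chose earlier and of the expected payoffs they determine. A profile $\cS$ thus fixes a distribution for each player and round, and the prices $p_{j,t}$ are drawn independently from these. The profit of player $i$ is $U_i(\cS)=\frac1T\sum_t\E[u_i(p_{i,t},p_{-i,t})]$.

\paragraph{Equilibria.}
A profile $\cS^*$ is an \emph{$\epsilon$-approximate equilibrium} if $U_i(S_i,\cS^*_{-i})\le U_i(\cS^*)+\epsilon$ for all players $i$ and strategies $S_i$. Its \emph{median-profit set} consists of the $\lfloor N/2\rfloor$ players with the smallest profits, with ties broken arbitrarily.

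\paragraph{Regret.}
Let $r(T)\ge0$, and write $\rho=r(T)/T$ throughout. All that we use about an \emph{$r(T)$-regret strategy} is its defining guarantee: in any profile $\cS$ in which player $i$ follows it,
\begin{equation}\label{eq:regret}
\frac1T\sum_{t=1}^T\E[u_i(q,p_{-i,t})]\le U_i(\cS)+\rho
\qquad\text{for every grid price }q.
\end{equation}
Here $p_{-i,t}$ are the prices that the rivals post under $\cS$. They do not react to the benchmark $q$.

\subsection{Market price}

The market price of a profile is
\[
\Price(\cS)=\frac1T\sum_{t=1}^T\E\Bigl[\min_jp_{j,t}\Bigr]=\sum_iU_i(\cS)\le1.
\]
When player $i$ defects from $\cS^*$ to $S_i^r$, it becomes $\DefectedPrice(i,\cS^*,S_i^r)=\Price(S_i^r,\cS^*_{-i})$.

\section{Main Results: Short proofs for no-regret defections}

We start with a single round (Section~\ref{sec:warmup}) and deduce the main theorem by averaging (Section~\ref{sec:upper}). These two subsections contain its entire proof. We then turn to tightness (Section~\ref{sec:lower}) and to exact constants and several defectors (Section~\ref{sec:constants}).

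\subsection{Warmup: One round}\label{sec:warmup}

Let $a=\lceil1/N\rceil_K$, and define the \emph{ladder}
\[
Q=\{a,2a,4a,\dots\}\cap[0,1).
\]
Its members are grid prices, and $|Q|\le\lceil\log_2N\rceil$ because $a\ge1/N$.

\begin{lemma}\label{lem:ladder}
For every price vector $p$ and every player $i$,
\[
\min_jp_j\le a+\sum_{q\in Q}u_i(q,p_{-i}).
\]
\end{lemma}

\begin{proof}
Let $k\ge0$ be the least integer with $2^ka\ge\min_jp_j$. Each of the $k$ prices $a,2a,\dots,2^{k-1}a$ lies in $Q$ and strictly undercuts every rival, so its payoff equals the price itself. The right-hand side is therefore at least $a+(a+2a+\dots+2^{k-1}a)=2^ka\ge\min_jp_j$.
\end{proof}

\subsection{Upper bound: One defector lowers the price}\label{sec:upper}

Averaging Lemma~\ref{lem:ladder} over the rounds gives the main theorem with explicit constants.

\begin{theorem}\label{thm:main}
Let $N\ge2$, $K\ge2$ and $T\ge1$. Let $\cS^*$ be an $\epsilon$-approximate equilibrium, let $i$ belong to its median-profit set, and let $S_i^r$ be any $r(T)$-regret strategy. Then
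\[
\DefectedPrice(i,\cS^*,S_i^r)\le\frac1N+\frac1K+\lceil\log_2N\rceil\left(\frac2N+\epsilon+\frac{r(T)}T\right).
\]
\end{theorem}

\begin{proof}
Under $\cS^*$, profits sum to at most $1$ and at least $N/2$ players earn at least as much as $i$. Hence $U_i(\cS^*)\le2/N$, and the equilibrium condition gives $U_i(\cS)\le2/N+\epsilon$ for $\cS=(S_i^r,\cS^*_{-i})$. Average Lemma~\ref{lem:ladder} over the play of $\cS$ and apply \eqref{eq:regret} to each $q\in Q$:
\[
\Price(\cS)\le a+|Q|\bigl(U_i(\cS)+\rho\bigr)
\le\frac1N+\frac1K+\lceil\log_2N\rceil\left(\frac2N+\epsilon+\rho\right).\qedhere
\]
\end{proof}

Since $\lceil\log_2N\rceil\le3\ln N$, taking $\epsilon=O(1/T)$ gives \eqref{eq:caj}. This is Theorem~3.3 of CAJ in full, with no relation assumed among $N$, $K$ and $T$.

\subsection{Lower bound: The price can stay near $(1+\ln N)/N$}\label{sec:lower}

The logarithm in Theorem~\ref{thm:main} cannot be removed.

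\begin{theorem}\label{thm:lower}
Let $N\ge2$, $K\ge2$, $T\ge1$ and $r(T)\ge0$. There is a $(1/T)$-approximate equilibrium $\cS^*$ with $\Price(\cS^*)=1$ such that, for every player $i$ and every $r(T)$-regret strategy $S_i^r$,
\[
\DefectedPrice(i,\cS^*,S_i^r)\ge\frac{1+\ln N}N-\frac2K-2(1+\ln N)\sqrt{\frac{r(T)}{NT}}.
\]
\end{theorem}

Theorem~3.5 of CAJ is the same lower bound with error terms $3\ln N/K$ and $O(\sqrt{\rho\ln(N+1)})$. Theorem~\ref{thm:lower} implies it, because $2\le3\ln N$ and $2(1+\ln N)/\sqrt N\le4/\sqrt e<3$. In particular, our error is at most $2/K+3\sqrt\rho$ for every $N$.

\paragraph{Proof ideas.}
As in CAJ, everyone posts $1$, and a deviator is punished by one rival who draws from an equal-revenue distribution with extra mass $\eta$ at $1$. The extra mass makes pricing $d$ below $1-1/K$ cost the defector at least $\eta d$. Since this cost is linear in $d$, the defector's average price is at least $1-1/K-\rho/\eta$. The inequality $\min(x,y)\ge xy$ on $[0,1]^2$ then bounds the market price from below by a product of two means. Appendix~\ref{app:lower} has the proof.

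\subsection{Exact constants and several defectors}\label{sec:constants}

Doubling yields $\log_2N$ where the tail-sum argument yields $\ln N$. This makes no difference to \eqref{eq:caj}, but the finer constant can be recovered, and it matters when there are several defectors.

\begin{proposition}\label{prop:constants}
Let $N\ge2$, $K\ge2$ and $T\ge1$.
\begin{enumerate}
\item[(i)] Theorem~\ref{thm:main} holds with $\ln N$ in place of $\lceil\log_2N\rceil$. If $i$ has the lowest profit under $\cS^*$, then
\[
\DefectedPrice(i,\cS^*,S_i^r)\le\frac{1+\ln N}N+\frac1K+(\epsilon+\rho)\ln N.
\]
\item[(ii)] If $M\ge1$ players follow $r(T)$-regret strategies in a profile $\cS$, then, whatever the others do,
\[
\Price(\cS)\le\frac M{e^{M-1}}+\frac MK+M(M-1)\rho.
\]
\end{enumerate}
\end{proposition}

For a median-profit defector, part~(i) has main term $(2\ln N+1)/N$, compared with $(2\ln N+4)/N$ in CAJ's proof.\footnote{CAJ's informal summaries quote the bound as $(1+\ln N)/N$, omitting the constant factor that appears in their theorem and its proof. They remark that the bound becomes exact for a lowest-profit defector.} For a lowest-profit defector, its main term equals that of Theorem~\ref{thm:lower}. Part~(ii) is Theorem~3.6 of CAJ with explicit error terms.

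\paragraph{Proof ideas.}
We replace the ladder by all prices $x$ above a threshold, weighted by $1/x$. This is the computation of \citet{fln} and CAJ with the integral taken before the expectation. Choosing the threshold in advance makes the resulting inequality linear in the defector's profit. Appendix~\ref{app:constants} has the proof.

\section{Extensions}\label{sec:ext}

The proof of Theorem~\ref{thm:main} uses only part of each hypothesis.

\subsection{Regret against the ladder only}

We applied \eqref{eq:regret} only to $q\in Q$. The theorem therefore holds for a defector who competes with just these prices, and who may have linear regret against the full grid. For $n$ actions with payoffs in $[0,1]$, exponential weights has regret at most $\sqrt{(T/2)\ln n}$ \citep[Theorem~2.2]{cbl}. A seller who runs it on $Q$ thus forces the bound of Theorem~\ref{thm:main} with $r(T)=\sqrt{(T/2)\ln\lceil\log_2N\rceil}$, however fine the grid is.

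\subsection{Weaker equilibria}

We applied the equilibrium condition only to the strategy $S_i^r$. Like CAJ's proof, ours therefore covers their \emph{adoption equilibria}, in which only no-regret defections are required to gain at most $\epsilon$.

\section{Discussion}

The ladder explains the rate $\log N/N$. There are about $\log_2N$ price scales between $1/N$ and $1$. A no-regret seller earns about as much as any one scale contributes to the market price, and equilibrium limits a typical seller's earnings to about $2/N$.

\paragraph{Limitations.}
The earlier proofs of the upper bound were already elementary, and ours rests on the same economic fact, that undercutting wins the market. What we remove is the analysis of the price distribution. The ladder alone loses a factor of about $1/\ln2$ in the constant hidden in \eqref{eq:caj}, and recovering that factor takes the integral in Appendix~\ref{app:constants}. We do not revisit CAJ's lower bound for several defectors or their results on defection-aware agents.

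\begin{thebibliography}{99}

\bibitem[Arunachaleswaran et~al.(2025)]{acrz}
E.~R. Arunachaleswaran, N.~Collina, S.~Kannan, A.~Roth, and J.~Ziani.
Algorithmic collusion without threats. In \emph{ITCS}, 2025. arXiv:2409.03956.

\bibitem[Balcan et~al.(2008)]{bbm}
M.-F. Balcan, A.~Blum, and Y.~Mansour.
Item pricing for revenue maximization. In \emph{EC}, 2008.

\bibitem[Calvano et~al.(2020)]{calvano}
E.~Calvano, G.~Calzolari, V.~Denicol\`o, and S.~Pastorello.
Artificial intelligence, algorithmic pricing, and collusion. \emph{American Economic Review}, 110(10), 2020.

\bibitem[Cesa-Bianchi and Lugosi(2006)]{cbl}
N.~Cesa-Bianchi and G.~Lugosi.
\emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

\bibitem[Collina et~al.(2025)]{caj}
N.~Collina, E.~R. Arunachaleswaran, and M.~Jagadeesan.
Breaking algorithmic collusion in human-AI ecosystems. arXiv:2511.21935, 2025.

\bibitem[Feldman et~al.(2016)]{fln}
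M.~Feldman, B.~Lucier, and N.~Nisan.
Correlated and coarse equilibria of single-item auctions. In \emph{WINE}, 2016. arXiv:1601.07702.

\bibitem[Goldberg et~al.(2001)]{ghw}
A.~V. Goldberg, J.~D. Hartline, and A.~Wright.
Competitive auctions and digital goods. In \emph{SODA}, 2001.

\bibitem[Maiti et~al.(2026)]{maiti}
A.~Maiti, J.~Liu, K.~Jamieson, and L.~J. Ratliff.
Revisiting the Bertrand paradox via equilibrium analysis of no-regret learners. arXiv:2602.21620, 2026.

\bibitem[Roughgarden(2015)]{roughgarden}
T.~Roughgarden.
Intrinsic robustness of the price of anarchy. \emph{Journal of the ACM}, 62(5), 2015.

\bibitem[Syrgkanis(2012)]{syrgkanis}
V.~Syrgkanis.
Bayesian games and the smoothness framework. arXiv:1203.5155, 2012.

\bibitem[Syrgkanis and Tardos(2013)]{st}
V.~Syrgkanis and \'E.~Tardos.
Composable and efficient mechanisms. In \emph{STOC}, 2013. arXiv:1211.1325.

\bibitem[Zhang(2026)]{zhang}
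L.~Zhang.
Coarse revenue guarantee in first price auction and beyond. arXiv:2610.24901, 2026.

\end{thebibliography}

\appendix

\section{Remaining Proofs from Section 3}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
Write $L=(1+\ln N)/N<1$ and $p^*=1-1/K$. Fix $\eta\in(0,1/N)$, to be chosen at the end, and let $c=1/N-\eta$.

\medskip\noindent\textbf{The punishment.}
Let $Y=\lfloor\min(1,c/V)\rfloor_K$, where $V$ is uniform on $(0,1]$. Then $\Pr[Y\ge q]=\min(1,c/q)$ for every positive grid price $q$, and
\begin{equation}\label{eq:mean}
\E[Y]\ge c+c\ln\frac1c-\frac1K\ge(1-N\eta)L-\frac1K.
\end{equation}
To \emph{punish} is to post $1$ with probability $\eta$ and a fresh copy of $Y$ otherwise.

\medskip\noindent\textbf{The equilibrium.}
Say that a player \emph{departs} in a round if its distribution is not the point mass at $1$. Under $\cS^*$ everyone always posts $1$, with one exception. If $i$ is the only player to depart in the first round with a departure, then player $i+1$ (modulo $N$) punishes in all later rounds.

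Without deviations, the price is $1$ and each player earns $1/N$. A lone deviator earns $1/N$ per round before first departing, and at most $1$ in that round. Afterwards, any price $q$ earns at most $\eta q+q\Pr[Y\ge q]\le\eta+c=1/N$. So $\cS^*$ is a $(1/T)$-approximate equilibrium.

\medskip\noindent\textbf{The defector's average price.}
Let $i$ defect to $S_i^r$, and fix a round. The price $Z$ of player $i+1$ is $1$ with probability $w$ and a copy of $Y$ otherwise, where $w=1$ before punishment starts and $w=\eta$ afterwards. All other rivals post $1$. Let $f(q)$ be the expected payoff to $i$ of the price $q$ in this round. We claim that
\begin{equation}\label{eq:slope}
f(p^*)-f(q)\ge\eta\,(p^*-q)\qquad\text{for every grid price }q.
\end{equation}
For $q\le p^*$, a tie can involve only $i$ and $i+1$, so
\begin{align*}
f(q)&=wq+(1-w)\,\frac q2\Bigl(\Pr[Y\ge q]+\Pr[Y\ge q+1/K]\Bigr)\\
&=wq+\frac{1-w}2\left(\min(q,c)+\min\Bigl(q,\frac{cq}{q+1/K}\Bigr)\right).
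\end{align*}
Both minima are nondecreasing in $q$, and $w\ge\eta$, which gives \eqref{eq:slope}. For $q=1$, the right-hand side of \eqref{eq:slope} is negative, while $f(1)=\Pr[Z=1]/N\le p^*\Pr[Z=1]\le f(p^*)$ because $1/N\le1/2\le p^*$. This proves the claim.

Let $\bar p=\frac1T\sum_t\E[p_{i,t}]\in[0,1]$. Put $q=p_{i,t}$ in \eqref{eq:slope}, take expectations, and average over the rounds. The regret bound \eqref{eq:regret} for the benchmark $p^*$ gives $\rho\ge\eta(p^*-\bar p)$, that is, $\bar p\ge1-1/K-\rho/\eta$.

\medskip\noindent\textbf{The market price.}
In each round the lowest price is $\min(p_{i,t},Z)\ge p_{i,t}Z$. The two factors are independent, and $\E[Z]\ge\E[Y]$. By \eqref{eq:mean},
\[
\DefectedPrice(i,\cS^*,S_i^r)\ge\bar p\,\E[Y]
\ge L(\bar p-N\eta)-\frac1K
\ge L-\frac{1+L}K-L\Bigl(N\eta+\frac\rho\eta\Bigr).
\]
If $0<\rho<1/N$, take $\eta=\sqrt{\rho/N}$. The last term becomes $2(1+\ln N)\sqrt{\rho/N}$, and the theorem follows because $L<1$. If $\rho=0$, take $\eta$ small enough that $LN\eta\le(1-L)/K$. If $\rho\ge1/N$, the claimed bound is negative and any $\eta$ will do.
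\end{proof}

\begin{remark}
CAJ's proof uses a payoff gap of the order of the perturbation between $p^*$ and every other price. Lowering a price never lowers the seller's share of demand, so $f(p^*)-f(p^*-1/K)\le1/K$. Such a gap is therefore unavailable when the mesh is much smaller than the perturbation. Inequality~\eqref{eq:slope} needs no gap, and it establishes their bound in that range too.
\end{remark}

\subsection{Proof of Proposition~\ref{prop:constants}}\label{app:constants}

\begin{proof}
Fix a real number $b\in(0,1]$, a player $i$, and a price vector $p$ with minimum $m$. For $b\le x\le m-1/K$, the price $\lceil x\rceil_K$ strictly undercuts every rival and earns at least $x$. Since payoffs are nonnegative,
\[
m\le b+\frac1K+\int_b^1u_i(\lceil x\rceil_K,p_{-i})\,\frac{dx}x.
\]
If $i$ follows an $r(T)$-regret strategy in $\cS$, then averaging over the play of $\cS$ and applying \eqref{eq:regret} gives
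\begin{equation}\label{eq:fine}
\Price(\cS)\le b+\frac1K+\bigl(U_i(\cS)+\rho\bigr)\ln\frac1b.
\end{equation}

For (i), take $\cS=(S_i^r,\cS^*_{-i})$ and $b=1/N$. We have $U_i(\cS)\le2/N+\epsilon$ as in the proof of Theorem~\ref{thm:main}. A lowest-profit player has $U_i(\cS^*)\le1/N$, and hence $U_i(\cS)\le1/N+\epsilon$.

For (ii), let $D=\Price(\cS)$. Profits sum to $D$, so one of the $M$ players has $U_i(\cS)\le D/M$. With $b=e^{1-M}$, inequality~\eqref{eq:fine} gives
\[
D\le e^{1-M}+\frac1K+(M-1)\Bigl(\frac DM+\rho\Bigr).
\]
Subtract $(M-1)D/M$ from both sides and multiply by $M$.
\end{proof}

\end{document}
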